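# The exact price of estimation in sparse high-dimensional multiperiod portfolios with Gaussian returns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely a data-driven strategy can approach the multiperiod mean-variance (MV) oracle. Returns on $p$ assets are independent over time and Gaussian, the optimal portfolio holds at most $s$ assets, and the investor trades for $N$ periods after seeing $n$ observations. We assume $s\to\infty$, $s/p\to0$ and $s\log(p/s)/n\to0$. The loss is the logarithm of the factor by which the mean squared distance of terminal wealth from a target exceeds that of the oracle. For every sequence of horizons, with $\rho=N/n$, the minimax loss in probability is $(2+o(1))\psi(\rho)\,s\log(p/s)$, where $\psi(\rho)=(\rho-1+\sqrt{\rho^2+6\rho+1})/4$. The lower bound covers all self-financing strategies, including those that learn while trading. An explicit strategy, which is not computationally efficient, attains it for every positive definite covariance matrix. We also find the exact constant when the mean is known, the squared Sharpe ratio per period is a fixed $\theta>0$, and $N\asymp n$. That constant stays below $\theta/(1+\theta)$, however large $\rho$ is. These results limit any improvement of the linear programming optimal (LPO) portfolio of Pun and Wong (2019).

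*Keywords:* Investment analysis; Dynamic mean-variance portfolio; Sparse portfolio; Minimax lower bound; Exponential weights

## 1. Introduction

The appeal of dynamic MV investment lies in compounding. With known parameters, the strategy of Li and Ng (2000) reduces the mean squared distance between wealth and its target by a fixed factor in each period. In practice the parameters are estimated, and the resulting errors can erase the gains of optimization even in one period (DeMiguel et al. (2009)). Over many periods, the errors compound along with the gains.

Pun and Wong (2019) observe that the optimal holdings are proportional to a single vector $\eta$, which they estimate by the constrained $\ell_1$ minimization of Cai and Liu (2011). For a fixed number of periods and a sufficiently sparse $\eta$, they show that the wealth of the resulting LPO portfolio converges to the oracle wealth. They also treat the mean as known in order to isolate the covariance error, and they argue that dynamic optimization amplifies this error. Two questions follow. For how long can any strategy track the oracle? How much of the amplification is unavoidable?

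The static theory is well developed. Ao et al. (2019) construct asymptotically efficient sparse portfolios, and Cai and Zhang (2019) obtain the minimax rate $s\log p/n$ for the analogous vector in discriminant analysis. In sparse regression with an orthogonal or isotropic design, the sharp value $2s\log(p/s)/n$ is known from Donoho and Johnstone (1994), Su and Candès (2016) and Guo et al. (2024). Mukherjee and Johnstone (2015) find a sharp constant for sparse density prediction that, like ours, depends on the ratio of future to past information. Their loss is the Kullback–Leibler divergence.

Less is known about dynamic MV strategies. De Franco et al. (2019) solve the continuous-time problem for a given prior on the drift and a known covariance matrix. Deng et al. (2026) derive out-of-sample Sharpe ratios of regularized plug-in multiperiod policies when $p$ is proportional to $n$. These analyses concern a given prior or a given family of policies.

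We find the minimax loss over all strategies, including its leading constant, in sparse Gaussian markets satisfying condition (A) below. When both moments are unknown, the loss is of order $Ns\log(p/s)/n$ at every horizon. Learning during the investment removes less than half of it, even when the new observations far outnumber the old ones. When only the covariance matrix is unknown, with a fixed Sharpe ratio and $N\asymp n$, the optimal constant is bounded in $N/n$. In both cases, rules that estimate once and then apply the Li–Ng feedback have a strictly larger constant when $N\asymp n$.

Section 2 defines the model and the loss. Section 3 states the lower bounds, and Section 4 constructs a strategy that attains them. Section 5 draws the consequences for LPO portfolios, and Section 6 concludes. The proofs are in Appendix A.

## 2. The multiperiod model and its loss

The market has $p$ risky assets and a bank deposit with gross return $R>0$ per period. The excess return vectors are independent copies of $P\sim\mathcal N(m,V)$, where $V$ is positive definite. The data $D$ consist of $n$ past returns and, if desired, an independent random seed. The returns during the investment are $P_1,\dots,P_N$. Put

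$$\eta=V^{-1}m,\qquad \theta=m'\eta,\qquad \sigma^2=\frac1{1+\theta},\qquad \alpha=\frac{\theta}{1+\theta},\qquad w^*=\frac{\eta}{1+\theta}.$$

In the notation of Pun and Wong (2019), with a common sampling and rebalancing interval $\Delta$, we have $m=\Delta\beta$, $V=\Delta\Sigma$ and $\theta=\Delta\Theta_p$.

A *strategy* chooses cash positions $u_j$ as arbitrary measurable functions of $(D,P_1,\dots,P_{j-1})$. Its wealth follows $X_j=RX_{j-1}+u_j'P_j$ with $X_0=x_0$. For a level $\gamma>R^Nx_0$, the normalized shortfall

$$F_j=\frac{\gamma-R^{N-j}X_j}{\gamma-R^Nx_0}$$

satisfies $F_0=1$ and $F_j=F_{j-1}-h_j'P_j$, where $h_j$ is a deterministic multiple of $u_j$. We call a strategy *frozen* if $h_j=F_{j-1}w$ for one vector $w=w(D)$.

The MV problem with expected wealth $z$ is solved by minimizing $\mathbb E(X_N-\gamma)^2$ at the level $\gamma=(z-\sigma^{2N}R^Nx_0)/(1-\sigma^{2N})$ (Li and Ng (2000)). We therefore define the loss

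$$L=\log\big[(1+\theta)^N\,\mathbb E_DF_N^2\big],\tag{1}$$

where $\mathbb E_D$ denotes expectation given $D$. Write $\|\cdot\|$ for the $L^2$ norm. The next proposition collects classical facts.

**Proposition 2.1.** *Every strategy has $L\ge0$, and the oracle $h_j=F_{j-1}w^*$ has $L=0$. A frozen strategy has*

$$L=N\log\big(1+\|(w-w^*)'P\|^2/\sigma^2\big).\tag{2}$$

*If $\theta>0$ and $X_N^*$ is the oracle wealth, then every strategy satisfies*

$$\frac{\mathbb E_D(X_N-X_N^*)^2}{\operatorname{Var}X_N^*}=\frac{e^L-1}{1-\sigma^{2N}}.\tag{3}$$

The numerator on the left of (3) is the quantity in the oracle property of Pun and Wong (2019, Theorem 4.1).

Let $\mathcal M_s$ be the class of all markets $(m,V)$ in which $\eta$ has at most $s$ nonzero entries. All limits are taken as $n\to\infty$, with $p$, $s$ and $N\ge1$ depending on $n$, under the condition

**(A)** $\quad s\to\infty,\qquad s/p\to0,\qquad r^2:=s\log(p/s)/n\to0.$

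We abbreviate $\ell=2s\log(p/s)$ and $\rho=N/n$.

## 3. Limits of learning in optimal portfolios

For $I,J>0$, let $\kappa(\rho;I,J)$ be the unique positive solution of

$$\frac{I\kappa}{\rho}+\frac{J\kappa}{2\kappa+1}=1.\tag{4}$$

The two constants of this paper are

$$\psi(\rho)=\kappa(\rho;1,1)=\frac{\rho-1+\sqrt{\rho^2+6\rho+1}}4,$$

$$\phi(\rho)=\kappa\Big(\rho;\frac1\alpha,2+\frac1\alpha\Big)=\frac{\sqrt{(1+\rho)^2+8\alpha\rho}-(1+\rho)}4 .$$

Equation (4) shows that $\kappa$ decreases in $I$ and $J$, that $\kappa/\rho$ decreases in $\rho$, and that $\rho/(I+J\rho)\le\kappa<\rho/I$. Moreover, $\psi(\rho)>\rho/2$ and $\phi(\rho)<\alpha$.

### 3.1. Distance from the target

**Theorem 3.1.** *Assume (A) and fix $\varepsilon\in(0,1)$. In each case below there are finite families $\mathcal H_n\subset\mathcal M_s$ with the following property. If the market is drawn uniformly from $\mathcal H_n$, then every sequence of strategies satisfies the stated bound with probability tending to one. The strategies may depend on $\mathcal H_n$.*

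1. *(Unknown mean.) Fix $\theta_0\in[0,1)$ and let $N$ be arbitrary. All members of $\mathcal H_n$ have identity covariance matrix and the same value $\theta=\theta_0+O(r^2)$, and*
$$L\ge(1-\varepsilon)\,\frac{1-\theta_0}{1+\theta_0}\,\psi(\rho)\,\ell .$$

2. *(Known mean.) Fix $\theta>0$ and let $N\asymp n$. All members of $\mathcal H_n$ have this value of $\theta$ and the same mean. The eigenvalues of their covariance matrices tend to one, and*
$$L\ge(1-\varepsilon)\,\phi(\rho)\,\ell .$$

The choice $\theta_0=0$ gives the sharp bound over $\mathcal M_s$. A positive $\theta_0$ gives markets that satisfy conditions (M1) and (C2) of Pun and Wong (2019), which keep the Sharpe ratio away from zero. This costs little. With daily periods and an annual Sharpe ratio of one, the extra factor exceeds $0.99$.

A reduction to estimation does not suffice here, since an investor with $N\gg n$ eventually knows the parameters far better than at the outset. Informally, this knowledge helps little because $\mathbb E_DF_N^2$ is dominated by losing paths, on which the sample mean is misleading. The proof uses the self-financing constraint to bound the number of markets in which one strategy can do well.

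### 3.2. Sharpe ratio of terminal wealth

The first bound does not depend on fixing a target. Let $SR$ be the Sharpe ratio of $X_N-R^Nx_0$ given $D$, with $SR=0$ if this variable vanishes or has infinite second moment. Set

$$L^{SR}=\log\frac{(1+\theta)^N}{1+SR^2}.$$

This is the minimum of (1) over all rescalings of the positions, so $0\le L^{SR}\le L$. The best rescaling may depend on the true market.

**Theorem 3.2.** *Assume (A) and $N/\log n\to\infty$, and fix $\varepsilon\in(0,1)$. There are finite families in $\mathcal M_s$, with identity covariance matrix, on which $L^{SR}\ge(1-\varepsilon)\psi(\rho)\ell$ in the sense of Theorem 3.1.*

For example, when $N=n$, every strategy falls short of the oracle value of $1+SR^2$ by a factor of at least $(p/s)^{(\sqrt2-o(1))s}$ in some sparse market.

## 4. A tempered exponential weighting approach

Both problems can be written as least squares problems, with a residual $e_g$ indexed by $g$ in an affine space $\mathcal G$.

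- **Unknown mean.** Let $Y=P$, $\mathcal G=\mathbb R^p$ and $e_g=1-g'Y$. This is the regression of Britten-Jones (1999). The minimizer of $\|e_g\|$ is $g^\dagger=w^*$.
- **Known mean.** Let $Y=P-m$, $\mathcal G=\{g:g'm=1\}$ and $e_g=-g'Y$. The minimizer is $g^\dagger=\eta/\theta$, with $\|e_{g^\dagger}\|^2=1/\theta$ and $w^*=\alpha g^\dagger$.

Fix $\varepsilon\in(0,1/2)$. Split the data into $n_0=\lceil\varepsilon n\rceil$ and $n_1=n-n_0$ observations, and let $\|\cdot\|_0$ be the empirical $L^2$ norm on the first part. Put $\delta=12r/\sqrt\varepsilon$.

**Step 1 (candidates).** Let $g^\circ$ minimize $\|e_g\|_0$ over $s$-sparse $g\in\mathcal G$, and put $\hat\varsigma=\|e_{g^\circ}\|_0$. For each set $S$ of $s$ assets, consider

$$\{g\in\mathcal G:\ \operatorname{supp}g\subset S,\ \|(g-g^\circ)'Y\|_0\le4\delta\hat\varsigma\}.$$

Take a maximal subset whose points are $r\hat\varsigma/\log(p/s)$-separated in the same norm. Let $g_1,\dots,g_K$ list the points obtained from all $S$.

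**Step 2 (training).** Start with uniform weights $\pi_0$. At the $i$th of the remaining observations, update

$$\pi_i(k)\propto\pi_{i-1}(k)\exp\{-e_{g_k}^2/(2\hat\varsigma^2)\}.$$

Set $\bar g_i=\sum_k\pi_i(k)g_k$ and $\hat g=n_1^{-1}\sum_{i=0}^{n_1-1}\bar g_i$.

**Step 3 (trading).** For an unknown mean, put

$$w_k=g_k,\quad \hat w=\hat g,\quad I=J=1,\quad S_k(P)=\frac{(w_k-\hat w)'P}{1-\hat w'P}.$$

For a known mean, put $\hat\alpha=1/(1+\hat\varsigma^2)$ and

$$w_k=\hat\alpha g_k,\quad \hat w=\hat\alpha\hat g,\quad I=\frac1{\hat\alpha},\quad J=2+I,\quad S_k(P)=(w_k-\hat w)'P\,\frac{\hat\alpha-\hat w'P}{\hat\alpha(1-\hat\alpha)}.$$

In both cases, let $T_k$ be $S_k$ clipped to $[-1/2,1/2]$, and set

$$\kappa=\kappa(N/n_1;I,J),\qquad \tau=\frac1{2\kappa+1},\qquad c=J\kappa\tau\in(0,1).$$

Starting from $q_0=\pi_{n_1}$, trade and update according to

$$h_j=F_{j-1}\Big[(1-c)\hat w+c\sum_kq_{j-1}(k)w_k\Big],\qquad q_j(k)\propto q_{j-1}(k)\,[1+\tau T_k(P_j)].\tag{5}$$

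Step 2 is the progressive mixture rule of Yang (2000) and Juditsky et al. (2008). The update in (5) resembles the universal portfolio of Cover (1991). It differs in that new evidence is discounted by $\tau$, and only a fraction $c$ of the feedback vector responds to it.

### 4.1. Minimax properties

**Theorem 4.1.** *Assume (A) and fix $\varepsilon\in(0,1/2)$. The strategy (5) has the following properties.*

1. *(Unknown mean.) For arbitrary $N$,*
$$\sup_{\mathcal M_s}\ \mathbb P\big(L>(1+2\varepsilon)\psi(\rho)\ell\big)\to0 .$$

2. *(Known mean.) For fixed $\theta>0$ and $N=O(n)$,*
$$\sup_{\mathcal M_s:\ m'V^{-1}m=\theta}\ \mathbb P\big(L>(1+2\varepsilon)\phi(\rho)\ell\big)\to0 .$$

Theorems 3.1 and 4.1 identify the minimax losses as $\psi(\rho)\ell$ and, for $N\asymp n$, $\phi(\rho)\ell$. Since $L^{SR}\le L$, Theorem 3.2 is sharp as well. The strategy needs neither the value of $\theta$ nor bounds on the eigenvalues of $V$.

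The first lower bound uses a known identity covariance matrix. Hence, once the mean is unknown, ignorance of the covariance matrix adds nothing to the leading term of the worst-case loss.

## 5. Implications for LPO portfolios

### 5.1. The range of the oracle property

**Corollary 5.1.** *Under (A), some sequence of strategies has $L\to0$ in probability uniformly over $\mathcal M_s$ if and only if $Ns\log(p/s)/n\to0$. Moreover, for fixed $\theta_0\in(0,1)$, there are families as in Theorem 3.1(1) on which every sequence of strategies satisfies*

$$\frac{\mathbb E_D(X_N-X_N^*)^2}{\operatorname{Var}X_N^*}\ \ge\ \exp\Big\{(1-\varepsilon)\frac{1-\theta_0}{1+\theta_0}\,\frac{Ns\log(p/s)}n\Big\}-1$$

*with probability tending to one. Here $X_N^*$ may be taken to be the MV-optimal wealth for a given expected wealth $z$.*

For fixed $N$, the error in Theorem 4.1 of Pun and Wong (2019) therefore cannot be made uniformly of smaller order than $s\log(p/s)/n$. In the other direction, the standard analysis of Dantzig-type estimators (compare Cai and Zhang (2019)) applies to the LPO feedback vector. Let $\hat m$ and $\hat V$ be the sample moments, and let

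$$\tilde\eta\in\arg\min\{|x|_1:|\hat Vx-\hat m|_\infty\le\lambda_n\},\qquad \tilde w=\tilde\eta/(1+\hat m'\tilde\eta).$$

**Proposition 5.1.** *Consider markets in $\mathcal M_s$ in which $\theta$ is bounded and the eigenvalues of $V$ are bounded away from zero and infinity. Suppose that $s\log p/n\to0$ and $\lambda_n=C\sqrt{\log p/n}$ with $C$ sufficiently large. Then the frozen strategy with vector $\tilde w$ and a given level $\gamma$ has $L=O_P(Ns\log p/n)$.*

Thus the LPO feedback has the optimal order at all horizons in these markets, provided that $\log(p/s)\asymp\log p$. Its constant cannot be optimal when $N\asymp n$, as the next result shows.

### 5.2. The cost of freezing the estimate

**Corollary 5.2.** *Assume (A) and let $N$ be arbitrary. In the sense of Theorems 3.1 and 4.1, the minimax loss among frozen strategies is $\rho\ell$ when the mean is unknown. It is $\alpha\rho\ell$ when the mean is known and $\theta>0$ is fixed.*

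Table 1: Minimax loss divided by $2s\log(p/s)$. The entry $\phi(\rho)$ is proved for fixed $\theta$ and $N\asymp n$.

| Unknown parameters | Frozen strategies | All strategies | Optimal constant as $\rho\to\infty$ |
|---|---|---|---|
| Mean and covariance | $\rho$ | $\psi(\rho)$ | $(\rho+1)/2+o(1)$ |
| Covariance only | $\alpha\rho$ | $\phi(\rho)$ | $\alpha+o(1)$ |

For a frozen strategy, both kinds of error accumulate linearly in the horizon. This agrees with the amplification described by Pun and Wong (2019). For the covariance error, however, the linear growth is caused by freezing. For the mean error it is unavoidable.

### 5.3. Limitations and future research

The results are asymptotic and assume Gaussian returns, exact sparsity and unconstrained trading. The strategy (5) uses $s$ and searches over all supports. We do not know whether a polynomial-time method attains the same constants for general covariance matrices. The exact loss for a known mean and $N/n\to\infty$ is also left open.

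## 6. Conclusions

In sparse Gaussian markets satisfying (A), the multiperiod MV oracle can be matched uniformly exactly when the horizon is $o(n/(s\log(p/s)))$. At longer horizons the optimal loss is governed by the quadratic equation (4). Learning while trading removes less than half of the loss caused by an unknown mean. For an unknown covariance matrix alone, with a fixed Sharpe ratio and $N\asymp n$, it replaces a constant that grows linearly in $N/n$ by a bounded one.

## Appendix A. Proofs of all statements

We use three published facts.

- **(G1)** If $f$ is a $\Lambda$-Lipschitz function of a standard normal vector, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2\Lambda^2/2}$ for all real $t$. The expected maximum of $M$ independent standard normals is $(1+o(1))\sqrt{2\log M}$ (Boucheron et al. (2013)).
- **(G2)** For $n\ge d$, the singular values of an $n\times d$ standard normal matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)).
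- **(G3)** If $\mathbf X$ has $n$ independent $\mathcal N(0,V)$ rows, then with probability tending to one, $|\mathbf Xv|_2/\sqrt n\ge\frac14|V^{1/2}v|_2-9(\max_iV_{ii}\log p/n)^{1/2}|v|_1$ for all $v$ (Raskutti et al. (2010)).

**Proof of Proposition 2.1.** The variable $e^*=1-w^{*\prime}P$ satisfies $\mathbb E[e^*P]=0$ and $\mathbb Ee^*=\mathbb Ee^{*2}=\sigma^2$. Hence

$$\mathbb E(f-h'P)^2=\sigma^2f^2+\|(h-fw^*)'P\|^2$$

for every scalar $f$ and vector $h$. Iterating gives the first assertions and (2).

If $F_N$ is square integrable given $D$, the same identity shows that every $F_j$ is. The oracle shortfall $F_N^*$ is a product of independent copies of $e^*$, so $\mathbb E_D[F_NF_N^*]=\mathbb EF_N^{*2}=\mathbb EF_N^*=\sigma^{2N}$. This yields (3). Otherwise both sides of (3) are infinite. □

The proof of Theorem 3.1 rests on two lemmas. The exponent in the first is familiar from the random energy model of Derrida (1981). We need it for an inverse moment, uniformly in the temperature.

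**Lemma A.1.** *Let $y_1,\dots,y_M$ be independent standard normals and $W_M=M^{-1}\sum_ke^{ty_k-t^2/2}$. For each $\varepsilon\in(0,1/2)$ there is $M_0$ such that, for all $M\ge M_0$ and all $t\ge0$,*

$$\log\mathbb E[1/W_M]\le\chi(t):=\tfrac12\big(t-\sqrt{2\log M}\big)_+^2+\varepsilon t^2 .$$

**Proof of Lemma A.1.** Let $t_1$ be a large constant depending on $\varepsilon$. Suppose first that $t\ge t_1$. Put $M'=\min(M,\lfloor e^{t^2/2}\rfloor)$ and $a=\sqrt{2\log M'}\le t$. Averaging over subsets of size $M'$ and applying Jensen's inequality gives $\mathbb E[1/W_M]\le\mathbb E[1/W_{M'}]$.

Form $d=\lceil1/\varepsilon\rceil$ disjoint groups of size $\lfloor M'/d\rfloor$ among the first $M'$ variables, and let $f$ be the average of the group maxima. Then $f$ is $d^{-1/2}$-Lipschitz, and $\mathbb Ef\ge(1-\varepsilon/4)a$ if $t_1$ and $M_0$ are large. Since $1/W_{M'}\le\exp(a^2/2+t^2/2-tf)$, (G1) gives

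$$\log\mathbb E[1/W_M]\le\tfrac12(t-a)^2+\tfrac34\varepsilon t^2 .$$

This suffices if $M'=M$. Otherwise $(t-a)^2/2\le(t^2-a^2)/2\le\log2\le\varepsilon t^2/4$.

Now suppose that $t\le t_1$. Independence gives $\mathbb E(W_M-1)^4\le C(t_1)t^4/M^2$, and Jensen's inequality gives $\mathbb EW_M^{-2}\le e^{3t^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E[1/W_M]-1=\mathbb E[(W_M-1)^2/W_M]\le C'(t_1)t^2/M\le\varepsilon t^2$$

after enlarging $M_0$. □

For $\lambda>0$ and a probability vector $\pi$, define the power mean $[x_k]_\pi=(\sum_k\pi_kx_k^{-\lambda})^{-1/\lambda}$. It is increasing, homogeneous and concave in $x\ge0$. In particular, $[\mathbb Ex_k]_\pi\ge\mathbb E[x_k]_\pi$.

The next lemma combines a bound of Hansen–Jagannathan (1991) type with the tensorization used in reverse hypercontractivity (Borell (1982)).

**Lemma A.2.** *Let $M\ge M_0$. Consider $B$ independent random vectors, called blocks, that are standard normal under $\mathbb E_0$. Under $\mathbb E_k$, for $k\in\{1,\dots,b\}^B$, block $i$ is shifted by the $k_i$th of $b$ orthogonal vectors of length $t$. Let $\pi=\pi^1\otimes\dots\otimes\pi^B$, and let $\delta_i$ be the total mass of the $M$ largest atoms of $\pi^i$. Then every function $f\ge0$ satisfies*

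$$[\mathbb E_kf^2]_\pi\ \ge\ (\mathbb E_0f)^2\prod_{i=1}^B\big(\delta_ie^{\lambda t^2}+e^{\lambda\chi(t)}\big)^{-1/\lambda}.$$

**Proof of Lemma A.2.** By monotone convergence we may assume that $f$ is bounded. Take $B=1$ and normalize $\mathbb E_0f=1$. For any positive $W$,

$$1\le\mathbb E_0[f^2W]\;\mathbb E_0[1/W].$$

Choosing $W$ to be one likelihood ratio gives $\mathbb E_kf^2\ge e^{-t^2}$ for every $k$. Choosing $W$ to be an average of $M$ likelihood ratios and using Lemma A.1 shows that fewer than $M$ indices have $\mathbb E_kf^2<e^{-\chi(t)}$. These two facts prove the case $B=1$.

For two blocks, denote the one-block constants by $C_1,C_2$, and let $\mathbb E_0^{(2)}$ integrate over the second block. Concavity gives

$$\big[[\mathbb E_{k_1}\mathbb E_{k_2}f^2]_{\pi^2}\big]_{\pi^1}\ge\big[\mathbb E_{k_1}[\mathbb E_{k_2}f^2]_{\pi^2}\big]_{\pi^1}\ge C_2\big[\mathbb E_{k_1}(\mathbb E_0^{(2)}f)^2\big]_{\pi^1}\ge C_1C_2(\mathbb E_0f)^2 .$$

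The general case follows by induction. □

**Proof of Theorem 3.1.** It suffices to prove the bounds for small $\varepsilon$, with $1-C\varepsilon$ in place of $1-\varepsilon$ and $C$ independent of $\varepsilon$.

*The markets.* Single out one asset, and form $B=s-1$ blocks of $b=\lfloor(p-1)/B\rfloor$ assets from the others. For $k\in\{1,\dots,b\}^B$, let $\mu_k\in\mathbb R^{p-1}$ equal $\nu$ at asset $k_i$ of each block $i$, and zero elsewhere. In market $k$,

$$P=\big(\sqrt{\theta_0}+\xi,\ \ \mu_k\zeta+\xi^\perp\big),\qquad(\xi,\xi^\perp)\text{ standard normal in }\mathbb R^p .$$

Leftover assets are pure noise and are attached to the first block when Lemma A.2 is applied.

- In case 1, take $\zeta=1$ and $I=J=1+\theta_0$. Then $\eta=(\sqrt{\theta_0},\mu_k)$ and $\theta=\theta_0+B\nu^2$.
- In case 2, take $\zeta=\xi$, $\theta_0=\theta/(1+B\nu^2)$, $I=1/\alpha$ and $J=2+1/\alpha$. Then $m=(\sqrt{\theta_0},0)$, $\eta=\sqrt{\theta_0}(1+B\nu^2,-\mu_k)$ and $m'\eta=\theta$.

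Put $\kappa=\kappa(\rho;I,J)$ and $\tau=1/(2\kappa+1)$. Define $\nu$, $t_0$ and $M$ by

$$t_0^2=\frac JIN\nu^2,\qquad n\nu^2+\tau^2t_0^2=2(1-2\varepsilon)\log b,\qquad M=\max\{M_0,\lceil e^{\tau^2t_0^2/2}\rceil\}.\tag{6}$$

Then $B\nu^2=O(r^2)$, so the markets have the stated properties. In both cases $1\le J/I\le3$ and

$$N\log\frac{1+\theta}{1+\theta_0}=(1+o(1))\frac{Bt_0^2}J,\qquad \chi(t_0)\le(2\kappa^2\tau^2+\varepsilon)t_0^2 .\tag{7}$$

*The historical data.* Condition on the historical values of $\xi$. The blocks are then independent, and the posterior $\pi$ of $k$ is a product measure. Let $t_D^2=\nu^2\sum\zeta^2$, where the sum is over the data. The event

$$\mathcal E=\{t_D^2\le n\nu^2+(\varepsilon/2)\log b\}$$

has probability tending to one by the law of large numbers.

The conditional expectation of $\delta_i$ is the probability that the true $k_i$ is among the $M$ most probable values. The log-likelihood ratio of the true value against an unshifted block has law $\mathcal N(t_D^2/2,t_D^2)$. Splitting at $x=n\nu^2/2+(\varepsilon/2)\log b$ and changing measure gives

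$$\mathbb E\delta_i\le\mathbb P\big(\mathcal N(t_D^2/2,t_D^2)>x\big)+e^xM/b\to0,\tag{8}$$

uniformly on $\mathcal E$. The first term vanishes by Chebyshev's inequality and the second by (6).

*The self-financing constraint.* Fix $D$. Let $\mathbb E_k$ refer to future returns in market $k$, and $\mathbb E_0$ to those with $\mu_k$ replaced by zero. Put $Z_j=\prod_{i\le j}(1-\sqrt{\theta_0}\,\xi_i)$. Under $\mathbb E_0$, the conditional mean of $F_jZ_j$ given the past is $F_{j-1}Z_{j-1}$. Therefore

$$\mathbb E_0|F_NZ_N|\ge1.\tag{9}$$

This is the only property of $F_N$ that we use.

Given the future path of $\xi$, Lemma A.2 applies to $|F_N|$ with $t^2=\nu^2\sum_{j\le N}\zeta_j^2$. Set

$$\lambda=\frac1{\varepsilon t_0^2},\qquad \omega=(t^2-t_0^2)_+,\qquad \Gamma_i=\delta_ie^{1/\varepsilon}+e^{\lambda\chi(t_0)},\qquad H=\mathbb E_0\big[|F_N|\,\big|\,\xi\big].$$

Because $t^2\le t_0^2+\omega$ and $\chi(t)\le\chi(t_0)+\omega$, concavity of the power mean gives

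$$[\mathbb E_kF_N^2]_\pi\ \ge\ \mathbb E[H^2e^{-B\omega}]\prod_i\Gamma_i^{-1/\lambda}\ \ge\ \frac{\prod_i\Gamma_i^{-1/\lambda}}{\mathbb E[Z_N^2e^{B\omega}]}.\tag{10}$$

The last step uses (9) and the Cauchy–Schwarz inequality.

In case 1 we have $\omega=0$, and the denominator is $(1+\theta_0)^N$. In case 2, weight the law of $\xi$ by $Z_N^2/(1+\theta_0)^N$. The $\xi_j$ remain independent and uniformly sub-Gaussian, with second moment $(1+3\theta_0)/(1+\theta_0)\le J/I$. Since $B\nu^2\to0$, the weighted mean of $e^{B\omega}$ is at most $1+\exp\{CN(B\nu^2)^2\}$. This is $e^{o(Bt_0^2)}$, because $N\asymp n$ implies $Bt_0^2\to\infty$. In both cases, the denominator is at most $(1+\theta_0)^Ne^{o(Bt_0^2)}$.

*Conclusion.* Let $L_k$ be the loss in market $k$. For large $n$, (7) and (10) give

$$\sum_k\pi_ke^{-\lambda L_k}\le\exp\{-\lambda Bt_0^2(1/J-\varepsilon)\}\prod_i\Gamma_i .$$

Given the historical $\xi$, the $\Gamma_i$ are independent. On $\mathcal E$, (8) shows that their means are at most $2e^{\lambda\chi(t_0)}$. Markov's inequality now yields

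$$\mathbb P\big(L\le Bt_0^2(1/J-2\kappa^2\tau^2-3\varepsilon)\big)\le(2/e)^B+\mathbb P(\mathcal E^c)\to0 .$$

Equation (4) gives $\kappa n\nu^2=t_0^2(1/J-\kappa\tau)$. Since $1-\tau=2\kappa\tau$,

$$t_0^2(1/J-2\kappa^2\tau^2)=\kappa(n\nu^2+\tau^2t_0^2)=2(1-2\varepsilon)\kappa\log b .$$

Also $t_0^2\le6\rho\log b$ and $2B\log b\sim\ell$. Thus, with probability tending to one,

$$L\ge(1-2\varepsilon-9\varepsilon\rho/\kappa)(1+o(1))\,\kappa\ell .$$

In case 2, $\kappa=\phi(\rho)$ and $\rho/\kappa\le I+J\rho$ is bounded. In case 1, $\kappa\le\psi$ and (4) give

$$\frac\kappa\rho=\frac1{1+\theta_0}-\frac\kappa{2\kappa+1}\ \ge\ \frac\psi\rho-\frac{\theta_0}{1+\theta_0}\ \ge\ \frac{1-\theta_0}{1+\theta_0}\,\frac\psi\rho,$$

where we used $\psi/\rho>1/2$. Hence $\rho/\kappa$ is again bounded, and the result follows. □

**Proof of Theorem 3.2.** Use the family of case 1 with a small fixed $\theta_0>0$. Fix $D$, put $G=1-F_N$, and let $\|\cdot\|_{(k)}$ be the $L^2$ norm in market $k$. With $\Lambda=e^{NB\nu^2/2}=e^{o(N)}$, the Cauchy–Schwarz inequality gives $\mathbb E_0|f|\le\Lambda\|f\|_{(k)}$ for every $f$.

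Call $k$ *good* if $L_k^{SR}\le\rho\ell$. Other indices already satisfy the claimed bound. Since $\rho\ell=o(N)$, for large $n$ a good $k$ has $\|G\|_{(k)}<\infty$, and there is a scalar $c_k$ with

$$(1+\theta)^N\|1-c_kG\|_{(k)}^2=e^{L_k^{SR}}.$$

Consequently,

$$|1-c_k\mathbb E_0G|\le\delta':=\Lambda e^{\rho\ell/2}(1+\theta_0)^{-N/2}.$$

The assumption $N/\log n\to\infty$ implies $\delta'\Lambda=o(1/n)$.

Suppose that a good index exists. Then $c_0=1/\mathbb E_0G$ is well defined, and $|c_0/c_k-1|\le2\delta'$ for every good $k$. The variable $F_NZ_N$ is $\mathbb E_0$-integrable by the Cauchy–Schwarz inequality. Hence $F_jZ_j$ is a martingale and $\mathbb E_0[GZ_N]=0$.

Let $\bar G$ be the integral of $GZ_N$ over the future path of $\xi$, with the other returns held fixed. Then $\mathbb E_0\bar G=0$, and

$$\Lambda^{-1}\le\|1-c_k\bar G\|_{(k)}\le(1+\theta_0)^{N/2}\|1-c_kG\|_{(k)} .$$

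The identity $1-c_0\bar G=(c_0/c_k)(1-c_k\bar G)+1-c_0/c_k$ therefore gives

$$\|1-c_0\bar G\|_{(k)}\le(1+4\delta'\Lambda)\|1-c_k\bar G\|_{(k)} .$$

Define $F^\circ=(1+\theta_0)^{-N}Z_N(1-c_0\bar G)$, and put $F^\circ=1$ if no good index exists. This variable does not depend on the true $k$. Since $Z_N$ and $\bar G$ are independent, $F^\circ$ satisfies (9), and for every good $k$,

$$\log\big[(1+\theta)^N\mathbb E_kF^{\circ2}\big]\le L_k^{SR}+o(1/n).$$

The proof of Theorem 3.1 applies to $F^\circ$, and $1/n=o(\psi\ell)$. Taking $\theta_0$ and the tolerance in that theorem sufficiently small completes the proof. □

Two further lemmas are needed for Theorem 4.1. From here on, constants may depend on $\varepsilon$ and, for a known mean, on $\theta$. All estimates are otherwise uniform in the market and the horizon. Put $e^\dagger=e_{g^\dagger}$, $\varsigma=\|e^\dagger\|$ and $|v|_\dagger=\|v'Y\|/\varsigma$. The first-order condition is

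$$\mathbb E[e^\dagger(g-g^\dagger)'Y]=0\qquad(g\in\mathcal G).\tag{11}$$

**Lemma A.3.** *With probability tending to one, $\hat\varsigma^2=\varsigma^2(1+o(r))$, $\max_k|g_k-g^\dagger|_\dagger=O(r)$, and there is an index $\star$ such that $|g_\star-g^\dagger|_\dagger=o(r)$ and*

$$n_1|\hat g-g^\dagger|_\dagger^2+2\log\frac1{\pi_{n_1}(\star)}\le(1+o(1))\ell .\tag{12}$$

The point of (12) is that the estimation error and the remaining uncertainty share one budget. Bounding them separately would lose the constant.

**Proof of Lemma A.3.** For each set $S$ of $2s$ assets, the span of $1$ and $(Y_i)_{i\in S}$ has an orthonormal basis consisting of $1$ and $2s$ independent standard normals. Apply (G2) to their data matrix and (G1) to the norm of their sample mean, with deviation $t=\sqrt{6s\log(p/s)}$. For large $n$, the empirical Gram matrix is within $4(\sqrt{2s}+t)/\sqrt{n_0}\le\delta$ of the identity in operator norm, except with probability $3(p/s)^{-3s}$. There are at most $(ep/2s)^{2s}$ sets $S$. Hence, with probability tending to one,

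$$|\langle f_1,f_2\rangle_0-\mathbb Ef_1f_2|\le\delta\|f_1\|\|f_2\|\tag{13}$$

on all these spans.

Let $y=(g^\circ-g^\dagger)'Y$. The definition of $g^\circ$, (11) and (13) give $\|y\|_0^2\le2\langle e^\dagger,y\rangle_0\le2\delta\varsigma\|y\|$. Thus $\|y\|_0\le3\delta\varsigma$, and

$$\hat\varsigma^2=\|e^\dagger\|_0^2+O(r^2\varsigma^2)=\varsigma^2\big(1+O_P(n^{-1/2})+O(r^2)\big).$$

This proves the first claim, because $nr^2\to\infty$. It also shows that $g^\dagger$ belongs to one of the sets in Step 1. The two distance claims then follow from (13). Each set in Step 1 is empty or a ball of dimension at most $s$ and radius at most $4\delta\hat\varsigma$. A volume comparison gives

$$\log K\le s\log(ep/s)+s\log\big(1+96\varepsilon^{-1/2}\log(p/s)\big)=(1+o(1))\ell/2 .$$

Now condition on a first subsample with these properties. At observation $i$ of Step 2, put

$$y_k=(g_k-g^\dagger)'Y,\qquad A_k=\frac{2e^\dagger y_k-y_k^2}{2\hat\varsigma^2},$$

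and let a bar denote an average under $\pi_{i-1}$. Since $\log x\le x-1$,

$$\log\frac{\pi_{i-1}(\star)}{\pi_i(\star)}\le U_i:=\bar A-A_\star+\sum_k\pi_{i-1}(k)\big[e^{A_k-\bar A}-1-(A_k-\bar A)\big].$$

Each $A_k$ is a product of two normal variables with $L^2$ norms $O(r)$ and $O(1)$. Hence $\mathbb Ee^{|A_k|/(Cr)}\le2$, and the same holds conditionally for $\bar A$ by convexity. Given the past, it follows that $\mathbb EU_i^2=O(r^2)$ and that each bracket has mean $\frac12\mathbb E(A_k-\bar A)^2+O(r^3)$.

Jointly normal variables with $\mathbb Ef_1f_2=0$ satisfy

$$\mathbb Ef_1^2f_2^2=\mathbb Ef_1^2\,\mathbb Ef_2^2-2(\mathbb Ef_1)^2(\mathbb Ef_2)^2\le\mathbb Ef_1^2\,\mathbb Ef_2^2 .$$

Together with (11), this gives

$$\mathbb EA_k=-\tfrac12|g_k-g^\dagger|_\dagger^2+O(r^3),\qquad \mathbb E(A_k-\bar A)^2\le|g_k-\bar g_{i-1}|_\dagger^2+O(r^3).$$

By the variance decomposition, the conditional mean of $U_i$ is at most $-\frac12|\bar g_{i-1}-g^\dagger|_\dagger^2+o(r^2)$. The centered sum of the $U_i$ is a martingale of size $O_P(\sqrt n\,r)=o_P(\ell)$. Summing over $i$ yields

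$$\sum_{i=0}^{n_1-1}|\bar g_i-g^\dagger|_\dagger^2+2\log\frac1{\pi_{n_1}(\star)}\le2\log K+o_P(\ell).$$

Jensen's inequality gives (12). □

Fix data in the event of Lemma A.3, and put $d=\|(\hat w-w^*)'P\|/\sigma$. For a known mean, $\hat\alpha=\alpha+o(r)$ and $\alpha^2\varsigma^2/\sigma^2=\alpha$. In both cases, therefore,

$$\max_k\|(w_k-w^*)'P\|=O(r\sigma),\quad \|(w_\star-w^*)'P\|=o(r\sigma),\quad Id^2=|\hat g-g^\dagger|_\dagger^2+o(r^2).\tag{14}$$

**Lemma A.4.** *Let $e=1-\hat w'P$ and $y_k=(w_k-\hat w)'P$. Uniformly over probability vectors $q$, with a bar denoting a $q$-average,*

$$\mathbb E_D\Big[(e-c\bar y)^2\Big(\frac{1+\tau\bar T}{1+\tau T_\star}\Big)^{2\kappa}\Big]\le\sigma^2\big[1+(1-c)d^2+o(r^2)\big].$$

**Proof of Lemma A.4.** We omit the subscript $D$. We first show that, up to errors $o(r^2\sigma^2)$,

$$\mathbb E[ey_k]=\mathbb E[y_ky_\star],\qquad \mathbb E[e^2S_k]=J\,\mathbb E[y_ky_\star],$$

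$$\mathbb E[ey_kS_l]=\mathbb E[y_ky_l],\qquad \mathbb E[e^2S_kS_l]=J\,\mathbb E[y_ky_l].\tag{15}$$

The first relation follows from $e=e^*+(w^*-\hat w)'P$, $\mathbb E[e^*P]=0$ and (14). For an unknown mean, $S_k=y_k/e$ and $J=1$, so the others are immediate.

For a known mean, write $e=a_0+a_1\xi$ with $\xi$ standard normal. Then $a_0=1-\hat\alpha$, $a_1^2=\alpha(1-\alpha)+o(1)$ and $S_k=(1+o(1))y_k\xi/a_1$, with a nonrandom factor. The $y_k$ are centered, so

$$y_k=\mathbb E[ey_k]\,\xi/a_1+y_k^\perp,$$

where the $y_k^\perp$ are centered and independent of $\xi$, and $\mathbb E[ey_k]=O(r^2)$. The remaining relations follow from $\mathbb E[e\xi]/a_1=1$ and $\mathbb E[e^2\xi^2]/a_1^2=3+a_0^2/a_1^2=J+o(1)$.

Next, put $\lambda=\kappa\tau$ and $x=\bar y/e$. Note that $2\lambda+\tau=1$ and $c=J\lambda$. We claim that

$$(1-cx)^2\Big(\frac{1+\tau\bar T}{1+\tau T_\star}\Big)^{2\kappa}=1+\Pi+O(\mathcal R),\tag{16}$$

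with an absolute implied constant, where

$$\Pi=-2cx+c^2x^2+2\lambda(\bar S-S_\star)-\lambda\tau(\bar S^2-S_\star^2)+2\lambda^2(\bar S-S_\star)^2-4c\lambda x(\bar S-S_\star),$$

$$\mathcal R=|x|^{5/2}+|S_\star|^{5/2}+\sum_kq_k|S_k|^{5/2}.$$

The second factor in (16) equals $\exp\{2\lambda\int_{T_\star}^{\bar T}(1+\tau v)^{-1}dv\}$. As a function of $(\bar T,T_\star)\in[-1/2,1/2]^2$, it and its first three derivatives are bounded by absolute constants. Each of $|x|,|\bar S|,|S_\star|,|\bar T|,|T_\star|$ is at most $\mathcal R^{2/5}$.

If $\mathcal R\ge1$, both the left side of (16) and $1+\Pi$ are $O(\mathcal R^{4/5})$. If $\mathcal R<1$, the second-order Taylor remainder is $O(\mathcal R^{6/5})$. Replacing $T$ by $S$ then costs $O(\mathcal R)$, because $|S_k-T_k|\le3|S_k|^{5/2}$. This proves (16).

Every normal variable $e$ with $\|e\|>0$ satisfies $\mathbb P(|e|\le v\|e\|)\le Cv$ for all $v>0$, with an absolute constant $C$. Hence $\mathbb E|e|^{-3/4}\le C\|e\|^{-3/4}$. Hölder's inequality and (14) give

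$$\mathbb E\big[e^2|y_k/e|^{5/2}\big]\le(\mathbb E|y_k|^{15/2})^{1/3}(\mathbb E|e|^{-3/4})^{2/3}=O(\sigma^2r^{5/2}),$$

and the same holds for $\bar y$. For a known mean, Gaussian moments also give $\mathbb E[e^2|S_k|^{5/2}]=O(r^{5/2})$. Thus $\mathbb E[e^2\mathcal R]=o(r^2\sigma^2)$.

Finally, substitute (15) into $\mathbb E[e^2\Pi]$. The coefficients are as follows.

- The coefficient of $\mathbb E[\bar yy_\star]$ is $-2c+2\lambda J-4\lambda^2J+4c\lambda=0$.
- The coefficient of $\mathbb E\bar y^2$ is $c^2-\lambda\tau J+2\lambda^2J-4c\lambda=-c(1-c)\le0$.
- The coefficient of $\mathbb Ey_\star^2$ is $\lambda J(-2+\tau+2\lambda)=-c$.

Since $\mathbb Ee^2=\sigma^2(1+d^2)$ and $\mathbb Ey_\star^2=\sigma^2(d^2+o(r^2))$, the lemma follows. □

**Proof of Theorem 4.1.** Put $\Phi_j=F_j^2\,q_j(\star)^{-2\kappa}\ge F_j^2$. By (5), $\Phi_j$ equals $\Phi_{j-1}$ times the random variable in Lemma A.4, evaluated at $q=q_{j-1}$ and $P=P_j$. Iterating that lemma gives

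$$L\le N(1-c)d^2+2\kappa\log\frac1{\pi_{n_1}(\star)}+o(Nr^2).$$

Equation (4) says that $N(1-c)=\kappa In_1$. By (12) and (14),

$$L\le(1+o(1))\kappa\ell+o(\rho\ell).$$

For an unknown mean, $\kappa\le(n/n_1)\psi(\rho)$ and $\rho<2\psi(\rho)$. For a known mean and $N=O(n)$, we have $\kappa\le(1+o(1))(n/n_1)\phi(\rho)$ and $\rho=O(\phi(\rho))$. Both claims follow because $n/n_1\to1/(1-\varepsilon)<1+2\varepsilon$. □

**Proof of Corollary 5.1.** We have $\rho\ell/2<\psi(\rho)\ell<\rho\ell$ and $\rho\ell/2=Ns\log(p/s)/n$. The equivalence follows from Theorems 3.1(1) and 4.1(1). The level $\gamma$ associated with $z$ depends on the market only through $\theta$, so it is constant on $\mathcal H_n$. The displayed bound now follows from (3) and Theorem 3.1(1). □

**Proof of Proposition 5.1.** By Bernstein's inequality and a union bound, $|\hat V\eta-\hat m|_\infty\le\lambda_n$ and $|\hat m-m|_\infty\le\lambda_n$ with probability tending to one. Then $|\tilde\eta|_1\le|\eta|_1$. Hence $v=\tilde\eta-\eta$ satisfies $|v|_1\le2\sqrt s|v|_2$ and $v'\hat Vv\le2\lambda_n|v|_1$.

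The matrix $n\hat V$ is Wishart with $n-1$ degrees of freedom. Thus (G3) gives $v'\hat Vv\ge C^{-1}|v|_2^2$, and so $|v|_2=O(\sqrt s\lambda_n)$. Moreover,

$$|\hat m'\tilde\eta-\theta|\le|m'v|+\lambda_n|\eta|_1=O(\sqrt s\lambda_n).$$

It follows that $\|(\tilde w-w^*)'P\|^2=O(s\lambda_n^2)$, and (2) completes the proof. □

**Proof of Corollary 5.2.** Let $(I,J)=(1,1)$ for an unknown mean and $(I,J)=(1/\alpha,2+1/\alpha)$ for a known mean. By (2), (12) and (14), freezing $\hat w$ gives $L\le Nd^2\le(1+2\varepsilon)\rho\ell/I$ with probability tending to one.

Conversely, (2) shows that $L/N$ does not depend on the horizon for a given vector $w(D)$. Apply Theorem 3.1 to that vector at horizon $\lceil\rho'n\rceil$, for a fixed $\rho'>0$ and with $\theta_0=0$ in case 1. At the original horizon, this gives

$$L\ge(1-\varepsilon-o(1))\,\rho\ell\;\kappa(\rho';I,J)/\rho'$$

with probability tending to one. The last ratio tends to $1/I$ as $\rho'\downarrow0$. □
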